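\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{A Multigrid Method with Linear Work for the Reduced Hartree--Fock Problem with Coulomb Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the reduced Hartree--Fock eigenvalue problem at zero temperature, with unscreened Coulomb interaction, on a three-dimensional periodic cube. The external potential and the nuclear density are bounded and piecewise polynomial on a uniform mesh of size $h$ with $N$ nodes. A deterministic scheme computes the ground state energy with error $O(h^2)$ per unit volume, and the gradient of the self-consistent potential with root mean square error $O(h)$, in $O(N)$ exact arithmetic operations. The constants depend neither on the size of the cube nor on the number of electrons. No spectral gap, nondegeneracy condition or initial guess is needed. The work bound uses fast matrix multiplication with an exponent below $5/2$. The main tool is a correction step in which the smearing temperature is a matrix. It needs essentially the square root of the number of iterations given by standard smoothing, without any strong convexity.
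\end{abstract}

\section{Introduction}
Electronic structure theory leads to some of the largest nonlinear eigenvalue problems in scientific computing. With $M$ electrons and $N$ mesh nodes, storing the orbitals takes $NM$ numbers and orthogonalizing them takes $O(NM^2)$ operations. A linear boundary value problem on the same mesh costs only $O(N)$ by multigrid \cite{Hackbusch}.

Xie \cite{Xie} proposed that a nonlinear eigenvalue problem should cost no more than the linear boundary value problem. His multilevel correction method almost achieves this for one eigenpair, given a priori error estimates and a sufficiently fine coarse mesh; see also \cite{JXXX,XXZ}. The extension to the Kohn--Sham equation \cite{HXXZ} solves boundary value problems for each orbital, so the factor $M$ remains.

Linear scaling methods \cite{Goedecker,Yang} remove this factor by localization. They are most effective when the density matrix decays exponentially, which is guaranteed by a gap or a positive temperature \cite{BBR}. Pole expansion with selected inversion \cite{LLYCE} applies to metals, but costs $O(N^2)$ per density evaluation in three dimensions. The closest rigorous result on the self-consistent problem is due to Cai and Lindsey \cite{CL}. Their randomized method has nearly linear cost in the basis size, with an extra factor $\epsilon^{-2}$ for accuracy $\epsilon$ and a further dependence on temperature. Their bounds involve row sums of the interaction, which are not uniformly bounded for the Coulomb kernel. Variance reduction for a single density evaluation is analyzed in \cite{QC}.

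This paper establishes Xie's principle, uniformly in the number of electrons, for the reduced Hartree--Fock model, that is, the Kohn--Sham model without exchange and correlation. Let $\Omega$ be a periodic cube, $E_0$ the ground state energy and $W$ the self-consistent Coulomb potential. For bounded piecewise polynomial data we compute a number $E_h$ and a finite element function $W_h$ with
\[
|E_0-E_h|+\|\nabla(W-W_h)\|_{L^2(\Omega)}^2\le Ch^2|\Omega|
\]
in at most $CN$ exact arithmetic operations, using fast matrix multiplication (Theorems \ref{thm:error} and \ref{thm:work}). The constant depends only on the bounds for the data and their degree. The work stays proportional to $N$ when the system grows and the tolerance $h^2$ shrinks at the same time. Metals, disordered systems and arbitrarily degenerate Fermi levels are included. The orbitals are never formed.

The procedure has three parts. (1) Solve a fixed number of Poisson problems around each unit cube by multigrid. (2) Multiply their solutions by a coarse partition of unity, which gives a small space approximating all orbitals at once. (3) Solve the resulting convex problem by a fixed number of correction steps, each of which updates the potential and a matrix temperature.

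Part (3) is where the Coulomb interaction is difficult. The energy $\|\nabla W\|^2$ gives almost no convexity on long waves. Standard smoothing \cite{Nesterov05} therefore gives about $h^{-2}$ density evaluations, which is too many. With the matrix temperature, little more than $h^{-1}$ evaluations suffice.

Several known ideas are used. Part (2) is a partition of unity method \cite{MB}. Its analysis uses pointwise estimates in the manner of \cite{CZ} and expansions similar to those of \cite{Hairer}. Assembling the nonlinear term only once follows \cite{XXZ}. Part (3) combines smoothing by averaging \cite{DBW}, spectral averaging \cite{Wegner}, Lloyd's evaluation of averages by residues \cite{Lloyd}, and the rescaling idea of interior point methods \cite{NN}.

Section 2 introduces the problem and proves a uniform bound for its solution. Sections 3 and 4 give the two correction steps. Section 5 combines them into the multigrid scheme, and Section 6 estimates its work. The last section discusses the limits of the result.

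\section{Finite element setting for the nonlinear eigenvalue problem}
Let $\Omega=(\R/\ell\mathbb Z)^3$ with an integer $\ell\ge4$, and let $h$ be a negative power of $2$. Let $\mathcal T_h$ be the standard subdivision of the cubic grid of size $h$ into tetrahedra. The linear finite element space $S_h$ has dimension $N=|\Omega|h^{-3}$, and $I_h$ is the nodal interpolation. We write $\|\cdot\|_s$ for the $H^s$ norm and $(\cdot,\cdot)$ for the $L^2$ product. For a self-adjoint $A$ we write $A=A_+-A_-$ and $|A|=A_++A_-$, and $\|A\|$ is the operator norm. Scalars are identified with multiples of the identity.

\medskip\noindent
{\bf Assumption A}: The external potential $V$ and the nuclear density $\nu$ are polynomials of degree at most $C_0$ on each element of $\mathcal T_h$, and
\[
|V|\le C_0,\qquad 0\le\nu\le C_0,\qquad M:=\int_\Omega\nu>0 .
\]

No continuity is required. The constants in $\lesssim$, $\approx$, $O(\cdot)$ and the generic constant $C$ depend only on $C_0$, on an integer $k$ fixed below, and on the matrix multiplication algorithm. They never depend on $\ell$, $M$ or $h$.

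A density matrix is an operator $0\le\gamma\le1$ on real $L^2(\Omega)$ with finite trace and finite kinetic energy. Its density is $\rho_\gamma(x)=\gamma(x,x)$. The ground state energy is
\[
E_0=\min\Big\{\tr((-\Delta+V)\gamma)+\tfrac12\|\nabla W_\gamma\|_0^2:\ \tr\gamma=M,\ -\Delta W_\gamma=\rho_\gamma-\nu\Big\}.
\]
Put $L_\phi=-\Delta+V+\phi$. The following facts are standard, see for instance \cite{CDL}. A minimizer $\gamma$ exists, and its density $\rho$ and field $\nabla W$ are unique. We choose the additive constant in $W$ so that the Fermi level is zero. Then $\gamma=\sum_{i=1}^If_i\,u_i\otimes u_i$, where
\begin{equation}\label{eq:KS}
L_Wu_i=\lambda_iu_i,\qquad (u_i,u_j)=\delta_{ij},\qquad -\Delta W=\sum_{i=1}^If_iu_i^2-\nu .
\end{equation}
Here $\lambda_1,\dots,\lambda_I$ are all the nonpositive eigenvalues, $0\le f_i\le1$, and $f_i=1$ if $\lambda_i<0$. Consequently
\begin{equation}\label{eq:E0}
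E_0=\sum_if_i\lambda_i-(W,\rho)+\tfrac12\|\nabla W\|_0^2
=-\tr(L_W)_--(\nu,W)-\tfrac12\|\nabla W\|_0^2 .
\end{equation}
If $V+\phi\ge-a$, comparison of heat kernels gives
\begin{equation}\label{eq:heat}
{\bf 1}(L_\phi\le0)(x,x)\le e^{-L_\phi}(x,x)\le e^ae^{\Delta}(x,x)\lesssim e^a .
\end{equation}
Let $U=(u_1,\dots,u_I)^T$. Vectors are measured in the Euclidean norm $|\cdot|$.

\begin{lemma}\label{lem:bound}
Under Assumption A, $|W|+|U|\lesssim1$ on $\Omega$. In particular $|\lambda_i|+\|u_i\|_1\lesssim1$ and $I+|E_0|+\|W\|_2^2\lesssim|\Omega|$.
\end{lemma}

\begin{proof}
By elliptic regularity, $W$, $U$ and $\rho$ have second derivatives in every $L^p$, $p<\infty$. Suppose $\min W=-a<0$, attained at the origin, and put $w=W+a\ge0$. Let $g_r(x)=(|x|^{-1}-r^{-1})/4\pi$. Since $w(0)=0$, Green's formula on the ball $B_r$ gives
\[
\frac1{|\partial B_r|}\int_{\partial B_r}w+\int_{B_r}g_r\rho=\int_{B_r}g_r\nu\le C_0r^2/6,\qquad 0<r\le2 .
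\]
Hence $\int_{B_1}(w+\rho)\le J$ for an integer $J$ depending only on $C_0$. Fix $2J$ orthonormal functions in $C_c^\infty(B_1)$. The sum of $(\varphi,\gamma\varphi)$ over them is at most $\int_{B_1}\rho$, so one of them satisfies $(\varphi,(1-\gamma)\varphi)\ge1/2$. As $L_W\ge-a-C_0$, we have $(a+C_0)(1-\gamma)\le L_W+a+C_0$. Therefore
\[
(a+C_0)/2\le\|\nabla\varphi\|_0^2+2C_0+J\|\varphi\|_{L^\infty}^2\lesssim1 .
\]
Thus $W\ge-C$, and (\ref{eq:heat}) gives $\rho\le|U|^2\lesssim1$.

For the upper bound we use a subharmonicity argument of the kind known in Thomas--Fermi--von Weizs\"acker theory \cite{Solovej}. From (\ref{eq:KS}), $\Delta\rho\ge2(V+W)\rho$ and $\Delta W\ge-\rho$. So $\Delta(W+\rho)\ge0$ wherever $W\ge C_0+1$. Testing with $(W+\rho-C_0-1-\max\rho)_+$ shows that this function is constant. If the constant were positive, then $V+W\ge1$ everywhere, contradicting $\lambda_1\le0$. Hence $W\le C$. The other bounds follow from (\ref{eq:KS}), (\ref{eq:E0}) and $I=\int|U|^2$.
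\end{proof}

Work is counted in exact real arithmetic operations, including comparisons and square roots. We use two classical algorithms. First, let $G$ be the solution operator of the Dirichlet Poisson problem on a grid cube of side $3$. Given the load vector of $f$, full multigrid with W-cycles computes in work $O(h^{-3})$ a finite element function $G_hf$ with
\begin{equation}\label{eq:MG}
\|Gf-G_hf\|_0+h\|Gf-G_hf\|_1\lesssim h^2\|f\|_0 ;
\end{equation}
see \cite[Chapters 5--7]{Hackbusch}. Second, we fix $\omega\in(2,3]$ such that matrices of order $r$ can be multiplied in work $O(r^\omega)$. Positive definite matrices can then be inverted at the same cost. The value $\omega=2.38$ is admissible \cite{CW}.

\section{One correction step based on fixed-point iteration}
In this section the fixed-point correction is applied to a short list of functions which does not depend on the orbitals. It is the only step that solves equations on the fine mesh.

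Fix an integer $k\ge2$, and let $H$ be the largest power of $2$ with $H^k\le h^2$. Then $H\approx h^{2/k}$ and $H^{k-1}\le h\le H$. We suppose that $h\le h_0$, with $h_0=h_0(C_0,k)$ small; in particular $H\le1/4$. Larger $h$ are treated in Section 5.

For each node $z$ of the cubic grid of size $H$ put
\[
\theta_z(x)=\prod_{j=1}^3\vartheta\Big(\frac{x_j-z_j}H\Big),\qquad\vartheta(t)=(1-|t|)_+^2(1+2|t|).
\]
Then $\sum_z\theta_z=1$ and $|\nabla\theta_z|^2\lesssim H^{-2}\theta_z$. The support $\Omega_z$ of $\theta_z$ lies in $B_{1/2}(z)$.

\begin{algorithm}\label{alg:fix}
One Correction Step based on Fixed-point Iteration
\begin{enumerate}
\item For each unit grid cube $Q$, work on the concentric cube $Q^*$ of side $3$. Start with the list $\mathcal F_0=(1)$. For $j=0,\dots,k-1$, form $\mathcal F_{j+1}$ by appending to $\mathcal F_j$ the interpolants of the monomials of degree at most $j$, centered at the center of $Q$, and the functions
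\[
G_h\nu,\qquad G_h(V\psi),\qquad G_h(\psi\psi'),\qquad \psi,\psi'\in\mathcal F_j .
\]
\item For each coarse node $z$, choose a cube $Q$ containing it. Let $\psi_{z,1},\dots,\psi_{z,m}$ be the restrictions to $\Omega_z$ of the members of its list $\mathcal F_k$. Define
\[
X=\prod_z{\rm span}\{\psi_{z,1},\dots,\psi_{z,m}\},\qquad
W_c=\sum_{z,j}c_{z,j}\theta_z\psi_{z,j}.
\]
\end{enumerate}
\end{algorithm}

The length $m$ of the list depends only on $k$.

\begin{lemma}\label{lem:Taylor}
Let $j\ge0$, and let $v:B_1\to\R^I$ satisfy $|v|\le1$ and $|\Delta v(x)|\le|x|^j$. There is a polynomial $\pi$ of degree at most $j$, with coefficients bounded by $C_j$, such that $|v-\pi|\le C_j|x|^{j+1}$ on $B_1$ and $|\nabla(v-\pi)|\le C_j|x|^j$ on $B_{1/2}$. The constant $C_j$ depends only on $j$.
\end{lemma}

\begin{proof}
Let $\Gamma(x)=1/(4\pi|x|)$, and let $\Gamma_j(x,y)$ be the Taylor polynomial of degree $j$ of $x\mapsto\Gamma(x-y)$ at $0$. Its coefficients of order $i$ are $O(|y|^{-1-i})$. Write
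\[
v(x)=v_0(x)-\int_{B_1}\big(\Gamma(x-y)-\Gamma_j(x,y)\big)\Delta v(y)\,dy .
\]
Then $v_0$ is harmonic and bounded by a constant. The integral vanishes at $x=0$. For $|y|\ge2|x|$, the $x$-gradient of its kernel is $O(|x|^j|y|^{-2-j})$. For $|y|<2|x|$ it is $O(|x-y|^{-2}+\sum_{i=1}^j|x|^{i-1}|y|^{-1-i})$. Integration against $|y|^j$ shows that the gradient of the integral is $O(|x|^j)$.

Let $\pi$ be the Taylor polynomial of $v_0$ of degree $j$. Interior estimates for harmonic functions give both bounds on $B_{1/2}$. The first extends to $B_1$ by boundedness. All these estimates use scalar kernels, so they do not depend on $I$.
\end{proof}

\begin{theorem}\label{thm:approx}
Under Assumption A, $\|\psi_{z,j}\|_{L^\infty}+\|\psi_{z,j}\|_1\lesssim1$. There are vectors $a_{z,j}\in\R^I$ and numbers $c^\circ_{z,j}$, all bounded by a constant $C_*=C_*(C_0,k)$, such that $U^z=\sum_ja_{z,j}\psi_{z,j}$ and $W^z=\sum_jc^\circ_{z,j}\psi_{z,j}$ satisfy
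\begin{equation}\label{eq:approx}
\sum_z\big(\|U-U^z\|_{s,\Omega_z}^2+\|W-W^z\|_{s,\Omega_z}^2\big)\lesssim h^{4-2s}|\Omega|,\qquad s=0,1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\widehat{\mathcal F}_j$ be the lists obtained with $G$ and with exact monomials. Their members are bounded in $H^2(Q^*)$, hence in $L^\infty$. Corresponding members satisfy
\begin{equation}\label{eq:psi}
\|\psi-\widehat\psi\|_{s,Q^*}\lesssim h^{2-s}\quad(s=0,1),\qquad\|\psi\|_{L^\infty}\lesssim1 .
\end{equation}
Indeed, by induction the right-hand sides of their Poisson problems differ by $O(h^2)$ in $L^2$, so (\ref{eq:MG}) gives the first bound. The second follows from $\|\psi-I_h\widehat\psi\|_{L^\infty}\lesssim h^{-3/2}h^2$.

Fix $z$. We claim that for $0\le j\le k$ there are combinations $U_j$, $W_j$ of members of $\widehat{\mathcal F}_j$, with bounded coefficients, such that
\[
|U-U_j|+|W-W_j|\lesssim|x-z|^j\quad\text{on }B_1(z)\subset Q^* .
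\]
For $j=0$ take zero and use Lemma \ref{lem:bound}. The matrices $\Lambda={\rm diag}(\lambda_i)$ and $F={\rm diag}(f_i)$ have bounded norms. Given $U_j$ and $W_j$, the functions
\[
U'=G\big(\Lambda U_j-(V+W_j)U_j\big),\qquad W'=G\big(U_j^TFU_j-\nu\big)
\]
are therefore combinations of members of $\widehat{\mathcal F}_{j+1}$ with bounded coefficients. By (\ref{eq:KS}), $|\Delta(U-U')|+|\Delta(W-W')|\lesssim|x-z|^j$. Adding the polynomials of Lemma \ref{lem:Taylor} proves the claim for $j+1$, together with the gradient bound of that lemma.

For $j=k$ the errors on $\Omega_z$ are $O(H^k)=O(h^2)$, and their gradients are $O(H^{k-1})=O(h)$. Now replace each $\widehat\psi$ by $\psi$. The patches have bounded overlap, so (\ref{eq:psi}) adds $O(h^{4-2s})$ per unit cube to the sum in (\ref{eq:approx}).
\end{proof}

We next define the coarse problem. For a tuple $v=(v_z)$ with $v_z\in H^1(\Omega_z)$, put $\bar v=\sum_z\theta_zv_z$. Define symmetric forms by
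\begin{align*}
b(v,v)&=\sum_z\int\theta_zv_z^2,\qquad\qquad d(v,v)=\sum_z\int\theta_z|\nabla v_z|^2,\\
a_c(v,v)&=\|\nabla\bar v\|_0^2+((V+W_c)\bar v,\bar v)+\sum_z\int\theta_z|\nabla(v_z-\bar v)|^2 .
\end{align*}
Let $\CC=\{c:|c_{z,j}|\le C_*\}$, so that $|W_c|\lesssim1$ for $c\in\CC$. Put $\|v\|_X^2=d(v,v)+H^{-2}b(v,v)$. The properties of $\theta_z$ give $\|\bar v\|_0^2\le b(v,v)$ and $\|\nabla\bar v\|_0\lesssim\|v\|_X$. Hence, for $c\in\CC$,
\begin{equation}\label{eq:forms}
a_c(v,v)\ge\tfrac12d(v,v)-Cb(v,v),\qquad|a_c(v,v')|\lesssim\|v\|_X\|v'\|_X .
\end{equation}
On each fine element $\theta_z$ is a nonnegative polynomial of bounded degree. Equivalence of norms for polynomials thus gives the inverse inequality
\begin{equation}\label{eq:inverse}
d(v,v)\lesssim h^{-2}b(v,v),\qquad v\in X .
\end{equation}
Choose a $b$-orthonormal basis in each factor of $X$. Let $\mathsf L(c)$ and $\mathsf D$ be the matrices of $a_c$ and $d$. The first couples only neighboring nodes, and the second is block diagonal.

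Finally we localize at the length $1/h$. If $\ell\le4/h$, use the single cutoff $\chi_1=1$. Otherwise choose $O(|\Omega|h^3)$ cutoffs $\chi_\alpha$ with bounded overlap, each supported in a cube of side at most $4/h$, such that $\sum_\alpha\chi_\alpha^2=1$ and $|\nabla\chi_\alpha|\lesssim h$. Normalized trilinear hat functions will do. Let $\chi_\alpha$ act on $X$ by $v_z\mapsto\chi_\alpha(z)v_z$, and define
\begin{equation}\label{eq:coarse}
A(c)=\bigoplus_\alpha\chi_\alpha\mathsf L(c)\chi_\alpha,\qquad
\Phi(c)=2\tr A(c)_-+2(\nu,W_c)+\|\nabla W_c\|_0^2 .
\end{equation}
Block $\alpha$ is restricted to the nodes with $\chi_\alpha(z)\ne0$. So $A(c)$ has order $n\approx|\Omega|H^{-3}$.

\begin{theorem}\label{thm:coarse}
Under Assumption A, $\Phi(c^\circ)+2E_0\le Ch^2|\Omega|$, and
\begin{equation}\label{eq:lower}
\Phi(c)+2E_0\ge\|\nabla(W_c-W)\|_0^2-Ch^2|\Omega|\qquad\text{for all }c\in\CC .
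\end{equation}
\end{theorem}

\begin{proof}
We use the principle $-\tr A_-=\min_{0\le\gamma\le1}\tr(A\gamma)$ throughout.

If $0\le\gamma_\alpha\le1$, then $\gamma'=\sum_\alpha\chi_\alpha\gamma_\alpha\chi_\alpha$ lies between $0$ and $1$. The map $\mathcal J:v\mapsto\bar v$ is a contraction, so $\mathcal J\gamma'\mathcal J^*$ is a density matrix. Since the last term of $a_c$ is nonnegative,
\[
\tr A(c)_-\le\tr(L_{W_c})_-\le\tr(L_W)_-+C\|W_c-W\|_{L^1}.
\]
For the second inequality, test $L_W$ with ${\bf 1}(L_{W_c}\le0)$ and use (\ref{eq:heat}). By (\ref{eq:approx}) and $h\le H$, the function $w=W_{c^\circ}-W$ satisfies $\|w\|_s^2\lesssim h^{4-2s}|\Omega|$ for $s=0,1$. Moreover
\[
\|\nabla W_{c^\circ}\|_0^2=\|\nabla W\|_0^2+2(\rho-\nu,w)+\|\nabla w\|_0^2 .
\]
The first assertion now follows from (\ref{eq:E0}).

The tuples $\widehat u_i=(u_i|_{\Omega_z})_z$ are $b$-orthonormal. Let $v_i$ be their $b$-orthogonal projections onto $X$, and put $r_i=v_i-\widehat u_i$. Then $\widetilde\gamma=\sum_if_i\,v_i\otimes v_i$ lies between $0$ and $1$. By (\ref{eq:approx}) and (\ref{eq:inverse}),
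\[
\sum_ib(r_i,r_i)\lesssim h^4|\Omega|,\qquad\sum_i\|r_i\|_X^2\lesssim h^2|\Omega| .
\]
We have $a_c(\widehat u_i,v)=((\lambda_i+W_c-W)u_i,\bar v)$ for every tuple $v$. Expanding $a_c(v_i,v_i)$ and using (\ref{eq:forms}) and $I\lesssim|\Omega|$, we obtain
\[
\tr(\mathsf L(c)\widetilde\gamma)\le\sum_if_i\lambda_i+(W_c-W,\rho)+Ch^2|\Omega| .
\]
As in the IMS formula \cite{CFKS}, the $(z,z')$ block of $\sum_\alpha\chi_\alpha\mathsf L\chi_\alpha-\mathsf L$ equals
$-\frac12\sum_\alpha(\chi_\alpha(z)-\chi_\alpha(z'))^2\mathsf L_{zz'}$. By (\ref{eq:forms}), this matrix is at most $Ch^2H^2(\mathsf D+H^{-2})$. Also $\tr((\mathsf D+1)\widetilde\gamma)\lesssim|\Omega|$. Testing every block of $A(c)$ with $\widetilde\gamma$ therefore gives
\[
-\tr A(c)_-\le\sum_if_i\lambda_i+(W_c-W,\rho)+Ch^2|\Omega| .
\]
Insert (\ref{eq:E0}) and $(W_c,\rho-\nu)=(\nabla W_c,\nabla W)$ to obtain (\ref{eq:lower}).
\end{proof}

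\section{One correction step based on spectral averaging}
Since $2A_-=|A|-A$, the coarse problem has the form
\begin{equation}\label{eq:abstract}
\min_{c\in\CC}\Phi(c),\qquad\Phi(c)=\tr|A(c)|+q(c),\qquad A(c)=A(0)+B(c).
\end{equation}
This section treats any problem of this form in which $\CC$ is a cube centered at $0$, the matrices are real symmetric of order $n$, $B$ is linear, and $q$ is convex and differentiable. Let $c_*$ be a minimizer.

\medskip\noindent
{\bf Assumption B}: There are a number $K$, sufficiently large in terms of $k$, and a matrix $1\le P\le K^k$ such that for all $c,c'\in\CC$
\begin{gather*}
|c-c'|^2\le Kn,\qquad\Phi(c)-\Phi(c')\le Kn,\qquad\|B(c)\|\le K,\\
P\le K(A(c)+K),\qquad|A(c)|\le KP .
\end{gather*}

This assumption is verified for (\ref{eq:coarse}) in Section 5. For symmetric $A$ and $Z$ with $\|Z\|\le1$, define the complementarity gap
\[
\kappa(A,Z)=\tr|A|-\tr(AZ)=\tr(A_+(1-Z))+\tr(A_-(1+Z)).
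\]
The last two terms are nonnegative, and their difference is $\tr A-\tr(|A|Z)$. Hence
\begin{equation}\label{eq:kappa}
\big|\tr(|A|Z)-\tr A\big|\le\kappa(A,Z),\qquad\tr\big(|A|(1-|Z|)\big)\le\kappa(A,Z).
\end{equation}
A positive definite matrix $T$, which we call a temperature, defines a Hilbert norm
\[
\|w\|_T^2=|w|^2+\tr\big((1+T^{-1})B(w)P^{-1}B(w)\big).
\]
We say that a pair $(c,T)$ with $c\in\CC$ has \emph{level} $e$ if
\begin{align}
&\Phi(c)-\Phi(c_*)\le en,\label{L1}\\
&|\tr(TZ)-\tr A(c)|\le\kappa(A(c),Z)+en\quad\text{for all symmetric $Z$, }\|Z\|\le1,\label{L2}\\
&\|c-c_*\|_T^2\le K^3n,\label{L3}\\
&T\ge A(c),\qquad e/8\le T\le K^{k+2}.\label{L4}
\end{align}
One may think of $T$ as $|A(c)|+e$, so that each state is smeared in proportion to its distance from the Fermi level. The essential point is that the bound (\ref{L3}) does not depend on $e$, although $T^{-1}$ can be as large as $8/e$.

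Put $p=k+2$. Let $\tau$ have the probability density $p\sin(\frac\pi{2p})/(\pi(1+\tau^{2p}))$, let $t=\tau/K^2$, and let $\E$ denote the average over $t$. Then
\begin{equation}\label{eq:tail}
\E t=0,\qquad\E t^2\lesssim K^{-4},\qquad\E\big[|t|\,{\bf 1}_{|t|>1/K}\big]\le K^{-2p}.
\end{equation}
No sampling is involved: the averages will be evaluated by residues. For $\mu>0$ put
\begin{equation}\label{eq:sigma}
\sigma(x)=\frac2\pi\arctan\frac x\mu=\frac2\pi\int_\mu^\infty\re\frac1{x+iy}\,dy,\qquad\Sigma(x)=\int_0^x\sigma .
\end{equation}
The function $\Sigma$ is convex. From $y/(1+y)\le\arctan y\le y$ for $y\ge0$ we get
\begin{equation}\label{eq:sigma2}
0\le|x|-x\sigma(x)\le\frac{2\mu}\pi,\qquad1-|\sigma(x)|\ge\frac\mu{2(|x|+\mu)} .
\end{equation}

\begin{algorithm}\label{alg:avg}
One Correction Step based on Spectral Averaging

Let $(c_0,T)$ have level $e$, and put $\mu=e/K$.
\begin{enumerate}
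\item Define
\[
f(c)=\E\tr\Sigma(A(c)+tT),\qquad J(c)=f(c)+q(c)+\frac\mu{2K^3}\|c-c_0\|_T^2 .
\]
Find an approximate minimizer $c_1\in\CC$, in the sense that
\begin{equation}\label{eq:VI}
J'(c_1)(c-c_1)\ge-\mu n\qquad\text{for all }c\in\CC .
\end{equation}
\item Choose a symmetric matrix $T_1$ with
\begin{equation}\label{eq:T1}
\mu\le T_1-\E|A(c_1)+tT|\le3\mu .
\end{equation}
\end{enumerate}
We write $(c_1,T_1)={\it Correction}(c_0,T,e)$.
\end{algorithm}

\begin{theorem}\label{thm:step}
Under Assumption B, the pair $(0,A(0)+2K)$ has level $4K$. If $(c_0,T)$ has level $e\in[K^{-k},4K]$, then $(c_1,T_1)$ has level $8e/K$.
\end{theorem}

\begin{proof}
For the initial pair, $A(0)\ge-K$ gives $T\ge K$. Conditions (\ref{L1}), (\ref{L3}) and (\ref{L4}) follow directly from Assumption B. Condition (\ref{L2}) follows from
\[
\tr(TZ)-\tr A(0)=-\kappa(A(0),Z)+2\tr A(0)_-+2K\tr Z .
\]

For the correction step write $A^t=A(c_1)+tT$, $Z^t=\sigma(A^t)$ and $\bar Z=\E Z^t$. For $j\in\{0,1,*\}$ put
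\[
\kappa_j=\kappa(A(c_j),\bar Z)=\E\kappa(A(c_j),Z^t),\qquad g_j=\Phi(c_j)-\Phi(c_*).
\]
Let $\xi=\E\tr|A^t|-\tr|A(c_1)|$, which is nonnegative by Jensen's inequality.

By (\ref{eq:sigma2}) and $\E t=0$,
\[
\E\tr|A^t|\le\mu n+\tr(A(c_1)\bar Z)+\E\big[t\,(\tr(TZ^t)-\tr A(c_0))\big].
\]
Apply (\ref{L2}) to the last term. The range $|t|\le1/K$ contributes at most $(\kappa_0+en)/K$. By (\ref{eq:tail}), the rest contributes at most $K^{-2p}K^{k+2}n\le\mu n$. Thus
\begin{equation}\label{eq:s1}
\kappa_1+\xi\le\kappa_0/K+3\mu n .
\end{equation}

Next take $c=c_j$, $j\in\{0,*\}$, in (\ref{eq:VI}). We have $f'(c_1)w=\tr(\bar ZB(w))$, and by (\ref{L3})
\[
\langle c_1-c_0,c_j-c_1\rangle_T\le\tfrac14\|c_j-c_0\|_T^2\le K^3n .
\]
Convexity of $q$ then gives $\tr(\bar ZA(c_j))+q(c_j)\ge\tr(\bar ZA(c_1))+q(c_1)-2\mu n$, that is,
\begin{equation}\label{eq:s2}
g_1+\kappa_j\le g_j+\kappa_1+2\mu n,\qquad j\in\{0,*\}.
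\end{equation}
For $j=0$, together with (\ref{L1}) and (\ref{eq:s1}), this yields $(1-1/K)\kappa_0\le(1+5/K)en$. So $\kappa_0\le2en$. Now (\ref{eq:s1}) and the case $j=*$ give
\begin{equation}\label{eq:s3}
\kappa_1+\xi\le5\mu n,\qquad g_1+\kappa_*\le7\mu n .
\end{equation}
In particular (\ref{L1}) holds at level $8\mu$.

Apply the first inequality of (\ref{eq:kappa}) to $A^t$ and average. Since $\E\kappa(A^t,Z)=\kappa(A(c_1),Z)+\xi$, we get
\[
|\tr(T_1Z)-\tr A(c_1)|\le\kappa(A(c_1),Z)+\xi+3\mu n .
\]
This proves (\ref{L2}) at level $8\mu$.

Matrix inversion is operator convex and order reversing. So (\ref{eq:T1}) and (\ref{eq:sigma2}) imply
\[
T_1^{-1}\le\E(|A^t|+\mu)^{-1}\le\frac2\mu\,\E(1-|Z^t|).
\]
The second inequality of (\ref{eq:kappa}) now gives $\tr(T_1^{-1}|A(c_j)|)\le2\kappa_j/\mu$. The bound $|A|\le KP$ is equivalent to $|A|^{1/2}P^{-1}|A|^{1/2}\le K$, and hence implies $AP^{-1}A\le K|A|$. For $B=A(c_1)-A(c_*)$ it follows that $BP^{-1}B\le2K(|A(c_1)|+|A(c_*)|)$. With (\ref{eq:s3}) and $\|B\|\le2K$ we obtain
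\[
\|c_1-c_*\|_{T_1}^2\le Kn+4K^2n+\frac{4K}\mu(\kappa_1+\kappa_*)\le(4K^2+49K)n\le K^3n ,
\]
which is (\ref{L3}). Finally, $T_1\ge\E A^t=A(c_1)$, $T_1\ge\mu$, and $\|T_1\|\le K^{k+1}+K^{k+2}\E|t|+3\mu\le K^{k+2}$. This is (\ref{L4}).
\end{proof}

It remains to see that the first step of Algorithm \ref{alg:avg} is well conditioned. Put $\zeta_j=e^{i\pi(2j-1)/(2p)}$ and $\beta_j=-i\zeta_j\sin\frac\pi{2p}$ for $1\le j\le p$. For $y>0$, the function $\zeta\mapsto(A+\zeta T+iy)^{-1}$ is holomorphic and bounded in the closed upper half-plane. The residue theorem therefore gives
\begin{equation}\label{eq:residue}
\E(A+tT+iy)^{-1}=\sum_{j=1}^p\beta_jR_j(y),\qquad R_j(y)=(A+K^{-2}\zeta_jT+iy)^{-1}.
\end{equation}

\begin{theorem}\label{thm:smooth}
Under Assumption B, let $(c_0,T)$ have level $e\in[K^{-k},4K]$. Then $0\le f''(c)[w,w]\le K^7\|w\|_T^2$ for all vectors $c$ and $w$.
\end{theorem}

\begin{proof}
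The function $f$ is convex because $\Sigma$ is. Put $A=A(c)$ and $B=B(w)$. By (\ref{eq:sigma}) and (\ref{eq:residue}),
\[
f''(c)[w,w]=-\frac2\pi\re\sum_j\beta_j\int_\mu^\infty\tr\big(R_j(y)BR_j(y)B\big)\,dy .
\]
Let $Y=T+y$. Since ${\rm Im}\,\zeta_j\ge1/p$, the imaginary part of $R_j^{-1}$ is at least $Y/(pK^2)$. Hence $\|Y^{1/2}R_jY^{1/2}\|\le pK^2$. As $\sum_j|\beta_j|\le\pi/2$, we get
\[
f''(c)[w,w]\le p^2K^4\int_0^\infty\tr(Y^{-1}BY^{-1}B)\,dy .
\]
For two eigenvalues $a\le b$ of $T$, condition (\ref{L4}) gives
\[
\int_0^\infty\frac{dy}{(a+y)(b+y)}\le\frac{1+\log(b/a)}b\lesssim\frac{1+a^{-1}}{1+b}\,\log K .
\]
Summation in an eigenbasis of $T$ yields
\[
f''(c)[w,w]\lesssim K^4\log K\ \tr\big((1+T^{-1})B(1+T)^{-1}B\big),
\]
with a constant depending only on $k$. Finally $P\le K(A(c_0)+K)\le K^2(1+T)$, so $(1+T)^{-1}\le K^2P^{-1}$. The assertion follows because $K$ is large.
\end{proof}

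\begin{remark}
In the norm $\|\cdot\|_T$, the function $J-q$ has condition number $O(K^{10}/\mu)$. An accelerated method thus needs about $\mu^{-1/2}$ evaluations of $f'$, up to powers of $K$. With a scalar temperature $\mu$ and the Euclidean norm, the same reasoning gives $\mu^{-1}$.
\end{remark}

\section{Multigrid scheme for the eigenvalue problem}
We now combine the two correction steps. Put
\[
K=H^{-3},\qquad\varepsilon=h^2H^3,\qquad P=1+\bigoplus_\alpha\chi_\alpha\mathsf D\chi_\alpha .
\]
Then $\varepsilon\ge K^{-k}$ and $\varepsilon n\approx h^2|\Omega|$.

\begin{algorithm}\label{alg:main}
Ground State Multigrid Scheme

If $h>h_0$, return $E_h=0$ and $W_h=0$. Otherwise:
\begin{enumerate}
\item Run Algorithm \ref{alg:fix} and assemble the coarse problem (\ref{eq:coarse}).
\item Set $c=0$, $T=A(0)+2K$ and $e=4K$.
\item While $e>\varepsilon$, replace $(c,T)$ by ${\it Correction}(c,T,e)$, and then $e$ by $8e/K$.
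\item Return $W_h=I_hW_c\in S_h$ and a number $E_h$ with $|2E_h+\Phi(c)|\le\varepsilon n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:error}
Under Assumption A, Algorithm \ref{alg:main} calls Algorithm \ref{alg:avg} at most $2k+4$ times, and
\begin{equation}\label{eq:main}
|E_0-E_h|+\|\nabla(W-W_h)\|_0^2\lesssim h^2|\Omega| .
\end{equation}
\end{theorem}

\begin{proof}
For $h>h_0$ the estimate follows from Lemma \ref{lem:bound}. Let $h\le h_0$. We first check Assumption B, where
\[
q(c)=-\tr A(c)+2(\nu,W_c)+\|\nabla W_c\|_0^2 .
\]
Sparsity and the bounds on $\psi_{z,j}$ give, for every vector $w$,
\begin{equation}\label{eq:sparse}
\|B(w)\|+\|W_w\|_{L^\infty}\lesssim\max_{z,j}|w_{z,j}|,\qquad\tr B(w)^2+\|\nabla W_w\|_0^2\lesssim|w|^2 .
\end{equation}
So the squared diameter of $\CC$ and the oscillation of $\Phi$ on $\CC$ are $O(n)$. By (\ref{eq:forms}), $\frac12P-C\le A(c)\le CH^{-2}P$. Hence $|A(c)|\le A(c)+2C\lesssim H^{-2}P$. By (\ref{eq:inverse}), $P\lesssim H^{-k}$. Since $K=H^{-3}$, Assumption B holds if $h_0$ is small enough.

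We may suppose $K\ge64$. Each correction then reduces $e$ by at least the factor $K^{-1/2}$, which gives the bound on the number of calls. By Theorem \ref{thm:step}, the final vector satisfies $\Phi(c)\le\Phi(c^\circ)+\varepsilon n$. Theorem \ref{thm:coarse} now gives
\[
|\Phi(c)+2E_0|+\|\nabla(W_c-W)\|_0^2\lesssim h^2|\Omega| .
\]
The operator $I_h$ is stable in the $H^1$ seminorm on continuous piecewise polynomials of bounded degree. Apply it to $W_c-I_hW$ and use $\|\nabla(W-I_hW)\|_0^2\lesssim h^2\|W\|_2^2\lesssim h^2|\Omega|$. This proves (\ref{eq:main}).
\end{proof}

\begin{remark}
The second term in (\ref{eq:main}) is the squared Coulomb norm of $\rho-\rho_h$, where $\rho_h=\nu-\Delta W_h$. For bulk matter $M\approx|\Omega|$, and the energy error is $O(h^2)$ per electron.
\end{remark}

\section{Work estimate of the multigrid scheme}
The temperatures are dense within each block, so we keep them as formulas and never store their full matrices. Call an entry \emph{near} if its indices belong to the same block $\alpha$ and to nodes within a fixed multiple of $H$ of each other. Call a matrix \emph{local} if all its other entries vanish. The matrices $A(c)$, $B(w)$ and $P^{-1}$ are local.

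\begin{lemma}\label{lem:near}
Let $F$ be given by a formula in local complex matrices with at most $S$ binary linear combinations and inversions, counted with repetition. Suppose that all its inverses exist. Then the near entries of $F$ can be computed in work $O(S^\omega|\Omega|h^{3-2\omega}H^{-2\omega})$.
\end{lemma}

\begin{proof}
Fix $\alpha$. We first write $F=\mathcal U\mathcal M^{-1}\mathcal V$, where $\mathcal M$ is invertible with $O(S)\times O(S)$ local blocks, and the blocks of $\mathcal U$ and $\mathcal V$ are scalars. This follows by induction on the formula. Linear combinations correspond to direct sums. A local matrix $A$ and the matrix $-F^{-1}$ are blocks of
\[
\begin{pmatrix}1&-A\\0&1\end{pmatrix}^{-1}\quad\text{and}\quad
\begin{pmatrix}\mathcal M&\mathcal V\\\mathcal U&0\end{pmatrix}^{-1},
\]
respectively. Since $\mathcal M^{-1}=(\mathcal M^*\mathcal M)^{-1}\mathcal M^*$, it suffices to find the near entries of the inverse $\Xi$ of a local positive definite matrix with $O(S)$ unknowns per node.

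For this we use nested dissection and selected inversion \cite{LRT,LLYCE}, counting all wanted entries as nonzero. Bisect the nodes recursively by slabs of bounded thickness. A box with $r$ nodes per side has a front of order $O(Sr^2)$, consisting of its separator $s$ and its surrounding layer $b$. An upward sweep computes the Schur complements $\mathcal S$ on the fronts. The layer $b$ lies in the front of the parent, so a downward sweep computes
\[
\Xi_{sb}=-\mathcal S_{ss}^{-1}\mathcal S_{sb}\Xi_{bb},\qquad
\Xi_{ss}=\mathcal S_{ss}^{-1}(1-\mathcal S_{sb}\Xi_{bs}).
\]
Every wanted entry lies in some front, and each front costs $O((Sr^2)^\omega)$.

A block has at most $r_0\approx\min(\ell,h^{-1})/H$ nodes per side. Summing over dyadic $r$ gives $\sum_r(r_0/r)^3(Sr^2)^\omega\lesssim S^\omega r_0^{2\omega}$. If $\ell>4/h$, there are $O(|\Omega|h^3)$ blocks. Otherwise there is one block, and $\ell^{2\omega}\lesssim|\Omega|h^{3-2\omega}$.
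\end{proof}

We also use the following consequence of \cite[Proposition 4]{SLB}, valid for any Euclidean structure. Let $J_1$ be $\lambda$-strongly convex with $L$-Lipschitz gradient, and let $J_2$ be closed and convex. Run the accelerated proximal gradient method for $J_1+J_2$ with gradient errors at most $\eta$, solving each proximal problem to within $\eta^2/L$ in value. If the initial objective error is $\delta_0$, the error after $j$ steps is
\begin{equation}\label{eq:APG}
O\big((1-\sqrt{\lambda/L})^j\delta_0+L\lambda^{-2}\eta^2\big).
\end{equation}
Gradients are evaluated at points $x+\beta(x-x')$, where $x,x'$ are iterates and $0\le\beta\le1$.

\begin{theorem}\label{thm:work}
Under Assumption A, Algorithm \ref{alg:main} has a deterministic implementation with
\[
{\rm Total\ work}=O\big(N+|\Omega|\,h^{2-2\omega-72/k}\big).
\]
If $\omega<5/2$ and $k\ge72/(5-2\omega)$, the total work is $O(N)$. This holds for $\omega=2.38$ and $k=300$.
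\end{theorem}

\begin{proof}
\emph{Fine mesh.} Algorithm \ref{alg:fix} solves $O(1)$ Poisson problems per unit cube. The coefficients of $A(\cdot)$, $P$ and $q$ require $O(1)$ integrals of piecewise polynomials over each patch. These steps and the final interpolation cost $O(N)$.

\emph{Rational approximation.} Let $\delta$ be any fixed negative power of $K$. Truncate the integral in (\ref{eq:sigma}) at $1/\delta$, and split it into $O(\log K)$ intervals $[y,y']$ with $y'\le5y/4$. On such an interval the $j$th derivative of the integrand is at most $j!\,y^{-j-1}$, for all real $x$. Interpolation at $j$ equidistant points thus has error at most $4^{-j}/y$. Taking $j=O(\log K)$, we obtain
\[
r(x)=\re\sum_l\frac{a_l}{x+iy_l},\qquad|r(x)-\sigma(x)|\le\delta(1+|x|)\quad(x\in\R),
\]
with real $a_l$, positive $y_l$ and $O(\log^2K)$ terms.

Let $A^t=A(c)+tT$ with $c\in3\CC$. Then $\E\|A^t\|^2$ is bounded by a power of $K$. So $\E r(A^t)$ approximates $\E\sigma(A^t)$ in norm to any prescribed power of $K^{-1}$. By (\ref{eq:sigma2}), the choice
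\[
T_1=\E[A^tr(A^t)]+2\mu,\qquad c=c_1,
\]
satisfies (\ref{eq:T1}) when $\delta$ is small enough. Note that $x/(x+iy)=1-iy/(x+iy)$. By (\ref{eq:residue}), both $\E r(A^t)$ and $T_1$ are therefore linear combinations of the identity and of $O(\log^2K)$ matrices $R_j(y_l)$ and their complex conjugates.

The first temperature is local, and there are at most $2k+4$ corrections. Hence all formulas have size $S\le(\log K)^{O(1)}\lesssim K$. By Lemma \ref{lem:near}, the near entries of each cost
\begin{equation}\label{eq:eval}
O(K^5|\Omega|h^{3-2\omega}).
\end{equation}
The near entries of $\E r(A^t)$ give $f'(c)$. By (\ref{eq:sparse}), the error is at most $\sqrt n$ times a prescribed power of $K^{-1}$, in the Euclidean norm and hence in the dual norm of $\|\cdot\|_T$. The matrix of $\|\cdot\|_T^2$ has $O(n)$ nonzero entries, and it is determined by the near entries of $T^{-1}$. The number $E_h$ is obtained from $\tr(A(c)r(A(c)))$ with $\mu=\varepsilon$.

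\emph{Minimization of $J$.} By (\ref{eq:sparse}) and (\ref{L4}),
\begin{equation}\label{eq:equiv}
|w|^2\le\|w\|_T^2\lesssim\varepsilon^{-1}|w|^2 .
\end{equation}
So the Euclidean Hessian of $J$ is bounded by a power $\Gamma$ of $K$. For $c\in\CC$ and $0<s\le1$,
\[
\min_\CC J-J(c_1)\le sJ'(c_1)(c-c_1)+s^2\Gamma Kn/2 .
\]
Taking $s=\mu/(\Gamma K)$ shows that (\ref{eq:VI}) holds once $J(c_1)-\min_\CC J\le\mu^2n/(2\Gamma K)$. This tolerance is at least $n$ times a fixed power of $K^{-1}$. The objective error at $c_0$ is at most $n$ times a fixed power of $K$.

Apply (\ref{eq:APG}) in the norm $\|\cdot\|_T$, with $J_1=J-q$ and with $J_2$ equal to $q$ on $\CC$ and $+\infty$ outside. All gradients are evaluated in $3\CC$. By Theorem \ref{thm:smooth} we can take $\lambda=\mu K^{-3}$ and $L=2K^7$. Since $\mu\ge\varepsilon/K=h^2K^{-2}$, the number of steps is
\begin{equation}\label{eq:steps}
O(K^5\mu^{-1/2}\log K)=O(K^7h^{-1}),
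\end{equation}
provided that $\eta/\sqrt n$ is a sufficiently small fixed power of $K^{-1}$.

Each proximal problem minimizes a sparse quadratic function over the cube $\CC$. By (\ref{eq:sparse}) and (\ref{eq:equiv}), its Euclidean condition number is $O(\varepsilon^{-1})$. Its objective error must again be reduced by a fixed power of $K$. By (\ref{eq:APG}) with $\eta=0$, this takes $O(\varepsilon^{-1/2}\log K)=O(Kh^{-1})$ projected gradient steps, each of work $O(n)=O(K|\Omega|)$. The resulting cost is dominated by (\ref{eq:eval}), because $\omega>2$.

Multiplying (\ref{eq:eval}) by (\ref{eq:steps}) gives coarse work $O(K^{12}|\Omega|h^{2-2\omega})$. Since $K^{12}=H^{-36}\approx h^{-72/k}$, the proof is complete.
\end{proof}

\section{Concluding remarks}
For bounded piecewise polynomial data on a periodic cube, the energy and the self-consistent field of the Coulomb reduced Hartree--Fock model can be computed to the accuracy (\ref{eq:main}) with the same order of work as one Poisson problem. This holds for any number of electrons and any spectrum at the Fermi level.

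The result concerns arithmetic complexity. The constants in the proof are very large, and rounding errors are not analyzed. With ordinary matrix multiplication, Theorem \ref{thm:work} gives $O(Nh^{-1-\delta})$ for every $\delta>0$, which is still linear in the size of the system. Point nuclei and nonconvex exchange-correlation terms are not covered. Theorems \ref{thm:step} and \ref{thm:smooth} use only Assumption B and the convexity of $q$, so they also apply to other problems of the form (\ref{eq:abstract}).

\end{document}
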